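# Worst-Case Calibration Rates for Bayesian Active Learning with Proper Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Du and Buntine observed that active learning by Bayesian Estimate of Mean Proper Scores (BEMPS) produces well-calibrated classifiers. We study how strong a guarantee is possible. We assume exact Bayesian inference in a finite, well-specified model, and we average the expected calibration error, with $M\le n$ bins, over the prior and the first $n$ rounds. The worst-case error of CoreMSE has order $(M/n)^{1/4}$, and no strictly proper score with a finite entropy function does better. With $C$ classes, the order for CoreLog is $\min\{1,(M\log C/n)^{1/4}\}$. If each query is made at random with probability $1/2$, every acquisition rule attains order $\min\{(M^2/n)^{1/3},(M/n)^{1/4}\}$. This order is exact for the randomised CoreMSE and CoreLog when there are at least eight equal-width bins and the number of classes is unrestricted. Finally, for each large $n$ we construct a model, with many classes, in which every rule that never repeats a query has error $\Omega(n^{-7/16})$. No such rule can therefore guarantee the parametric rate $n^{-1/2}$.

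## I. Introduction

A classifier trained on a small annotation budget will make mistakes, and its users need to know how often. Calibration asks that the confidence it reports match its accuracy. Active learning (AL) determines which labels the classifier sees, so it can affect calibration as well as accuracy.

The BEMPS framework of Tan, Du and Buntine [1], [2] acquires the label with the largest expected improvement in a strictly proper score. Its two instances are CoreMSE, for the Brier score, and CoreLog, for the logarithmic score. The theory in [1] proves convergence without a rate. The experiments there also measure a running average of the expected calibration error (ECE). Both methods did well, CoreMSE did best, and the authors suggest that it may be the better choice when calibration is the goal.

We ask whether BEMPS guarantees calibration, and how much another score or another acquisition rule could improve the guarantee. A Bayesian predictor is calibrated on average over its posterior, but ECE measures calibration against the one parameter that generated the data. We seek bounds that hold for every prior, including priors under which that parameter remains largely unknown after $n$ labels.

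All results assume exact inference in finite, well-specified models. The following rates concern the prior-expected ECE averaged over $n$ rounds, with $M\le n$ bins.

1. **Exact rates for BEMPS.** The worst-case rate of CoreMSE is $(M/n)^{1/4}$, and no strictly proper score with a finite entropy function improves it. CoreLog loses a factor $(\log C)^{1/4}$ with $C$ classes, until the error reaches a constant (Section III).
2. **Exact rates with exploration.** Drawing half of the queries at random gives $\min\{(M^2/n)^{1/3},(M/n)^{1/4}\}$. For $M\ge8$ equal-width bins and unrestricted $C$, this is sharp for CoreMSE and CoreLog. In that setting, exploration improves the order of CoreMSE exactly when $M\ll n^{1/5}$ (Section IV).
3. **A barrier for all acquisition functions.** With many classes, every rule that never repeats a query can be forced to have error $\Omega(n^{-7/16})$, even with one bin (Section V).

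The third result leaves a gap between the exponents $1/3$ and $7/16$, which we do not close.

## II. Related Work

**Loss-based acquisition:** BEMPS extends expected error reduction [3], and CoreLog is closely related to expected predictive information gain [4]. General losses are treated in [5]. Bect, Bachoc and Ginsbourger [6] prove consistency of related Gaussian process designs with supermartingales. Mussmann [7] bounds the risk of myopic selection in linear regression. These results concern risk or consistency. Distracting a greedy rule with locally attractive queries is a familiar idea [8], which we use in Theorem III.4.

**Calibration:** We use the binned, top-label ECE of [9], [10]. Dawid [11] showed that a Bayesian expects its sequential forecasts to be calibrated. Our question concerns the population calibration of each trained classifier. Bui, Maifeld-Carucci and Liu [12] bound calibration error in AL, assuming that the trained model has small calibration error on the queried points. Qiao and Valiant [13] rule out the square-root rate in adversarial online forecasting, a different setting. We know of no earlier prior-independent ECE rates for BEMPS, and no earlier bound excluding the parametric rate in our setting.

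**Pinning:** Theorem III.3 adapts the potential argument behind the pinning lemma and correlation rounding [14]–[16]. Jain, Koehler and Risteski [17] proved that argument tight for the mean absolute covariance. Their result does not bound ECE from below, because ECE tests only the directions selected by the predictor's own bins.

**Other tools:** Theorem IV.2 uses the three-point identity for Bregman divergences [18], with convex functions like the V-shaped scores of [19]. Smooth calibration tests go back to [20]. Section V combines Shamir's secret sharing [21] with superposed random codebooks [22]. Each codebook is placed at its decoding threshold, where it behaves like a critical random energy model [23].

## III. Calibration of BEMPS

### A. Expected Loss Reduction and Calibration Error

A *model* consists of a finite input set with a distribution $\mu$, a set of $C\ge2$ classes, and a prior on a finite parameter set. The parameter $\theta$ is drawn from this prior. Merging parameters with identical label distributions makes any model identifiable, as [1] requires.

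In round $t$, a *rule* chooses an input $x_t$ from the history, possibly at random. It receives a conditionally independent label $y_t$ with law $p(\cdot\mid\theta,x_t)$. Repeated queries are allowed unless we say otherwise.

| Notation | Description |
|---|---|
| $f(x,y)$ | the true probability $p(y\mid\theta,x)$ |
| $\mathcal F_t$ | the history after $t$ rounds |
| $p_t$ | the Bayes predictor $\mathbb E[f\mid\mathcal F_t]$, a martingale in $t$ |
| $\hat y_t(x)$ | a class maximising $p_t(x,\cdot)$; the maximum is the *confidence* |
| $\langle g,h\rangle$ | $\sum_x\mu(x)\sum_y g(x,y)h(x,y)$ |
| $\lVert h\rVert^2$ | $\sum_x\mu(x)\max_y h(x,y)^2$ |

As in [1], a strictly proper score is represented by a finite, strictly convex function $G$ on the simplex, its negative entropy. BEMPS queries a maximiser of
$$
\Delta Q_t(x)=\sum_{x'}\mu(x')\Big(\mathbb E\big[G(p_{t+1}(x',\cdot))\mid\mathcal F_t,\,x_{t+1}=x\big]-G(p_t(x',\cdot))\Big).
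$$
We call the bracket the *gain at $x'$*. It is nonnegative by Jensen's inequality. CoreMSE has $G(p)=\sum_yp_y^2-1$, and CoreLog has $G(p)=\sum_yp_y\ln p_y$.

Let $a_{t,j}(x)\in[0,1]$ be the membership of $x$ in bin $j\in\{1,\dots,M\}$. With *equal-width* bins, bin $j$ holds the confidences in $((j-1)/M,j/M]$. With *equal-mass* bins, the inputs are sorted by confidence and cut into portions of mass $1/M$, splitting an input if necessary. Results hold for both schemes unless one is named. Put $h_{t,j}(x,y)=a_{t,j}(x)\mathbf 1\{y=\hat y_t(x)\}$ and
$$
\mathrm{ECE}_t=\sum_{j=1}^M\big|\langle f-p_t,h_{t,j}\rangle\big|,\qquad
\mathcal E_n=\frac1n\sum_{t=0}^{n-1}\mathbb E\,\mathrm{ECE}_t .
$$
We assume $1\le M\le n$ throughout. By the triangle inequality, $\mathrm{ECE}_t$ is at least the absolute difference between accuracy and mean confidence.

The next example explains why we average over rounds.

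**Proposition III.1 (A single budget).** *For every $n$ there is a model in which every rule that never repeats a query has $\mathbb E\,\mathrm{ECE}_n\ge0.49$.*

*Proof.* Let the inputs and the classes be the elements of a finite field of large size $q$, with $\mu$ uniform. With probability $1/2$, the labels are the values of a uniform polynomial of degree less than $n$. Otherwise they are the values of a uniform function.

Any $n$ distinct labels are uniform under both hypotheses, so the posterior odds remain even. The classifier predicts the interpolating polynomial, with confidence $(1+1/q)/2$ on unlabelled inputs. Given the hypothesis, accuracy minus mean confidence has mean $\pm\frac12(1-n/q)(1-1/q)$. Take $q$ large. ∎

### B. Upper Bounds for CoreMSE and CoreLog

Define
$$
\Gamma_t(x,x')=\operatorname{Cov}\big(f(x,\hat y_t(x)),f(x',\hat y_t(x'))\mid\mathcal F_t\big),\qquad
V_t=\sum_{x,x'}\mu(x)\mu(x')\Gamma_t(x,x')^2 .
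$$

**Lemma III.2 (Miscalibration creates gain).** *We have $\mathbb E[\mathrm{ECE}_t\mid\mathcal F_t]\le(MV_t)^{1/4}$. For the Brier and logarithmic scores, $\sum_x\mu(x)\Delta Q_t(x)\ge4V_t$.*

*Proof.* Drop the index $t$ and omit bins of mass zero. Put $m_j=\sum_x\mu(x)a_j(x)$, $m_{jk}=\sum_x\mu(x)a_j(x)a_k(x)$ and $P(x,x')=\sum_ja_j(x)a_j(x')/m_j$. The Cauchy–Schwarz inequality gives
$$
\mathbb E[\mathrm{ECE}\mid\mathcal F]^2\le\sum_j\frac{\operatorname{Var}(\langle f,h_j\rangle\mid\mathcal F)}{m_j}
=\sum_{x,x'}\mu(x)\mu(x')\Gamma(x,x')P(x,x').
$$
The squared $L^2(\mu\otimes\mu)$ norm of $P$ is $\sum_{j,k}m_{jk}^2/(m_jm_k)\le\sum_{j,k}m_{jk}/m_j\le M$. A second use of Cauchy–Schwarz proves the first claim.

Suppose that $x$ is queried, and let $D$ be the resulting change in the probability of $\hat y(x')$ at $x'$. Then $D$ has mean zero, and its covariance with $\mathbf 1\{y=\hat y(x)\}$ is $\Gamma(x,x')$. Hence $\mathbb E[D^2\mid\mathcal F]\ge4\Gamma(x,x')^2$. The Brier gain at $x'$ is at least $\mathbb E[D^2\mid\mathcal F]$. So is the logarithmic gain, by Pinsker's inequality. Average over $x$ and $x'$. ∎

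**Theorem III.3 (Calibration for every prior).** *In every model, CoreMSE has $\mathcal E_n\le(M/(4n))^{1/4}$ and CoreLog has $\mathcal E_n\le(M\ln C/(4n))^{1/4}$.*

*Proof.* The chosen query has $\Delta Q_t\ge4V_t$. The expected gains telescope, so their sum is at most the range of $G$. This range is at most $1$ for the Brier score and $\ln C$ for the logarithmic score. Apply Lemma III.2 and Jensen's inequality. ∎

### C. A Lower Bound for Strictly Proper Scores

**Theorem III.4 (No score improves the rate).** *For every $C\ge2$, every finite strictly convex $G$ and all $M\le n$, there is a model in which BEMPS has*
$$\mathcal E_n\ge\tfrac1{640}(M/n)^{1/4}.$$
*For CoreLog there is a model with $\mathcal E_n\ge\frac1{640}\min\{1,(M\log_2C/n)^{1/4}\}$.*

*Proof.* Let $g(q)=G(q,1-q,0,\dots,0)$. Adding an affine function to $G$ and rescaling it do not change the rule. We may thus assume $g(0)=g(1)=0$ and $g(1/2)=-1$. Convexity gives $-2\le g\le0$, so the slopes of $g$ on $[1/8,7/8]$ lie in $[-16,16]$.

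Put $\delta=\frac1{10}(M/n)^{1/4}$, $h=4\delta^2$ and $D(q)=g(q+h)+g(q-h)-2g(q)\ge0$. Integrating against the measure $g''$ gives $\int_{5/8}^{3/4}D(q)\,dq\le32h^2$. Therefore $D\le512h^2$ on a subset of $[5/8,3/4]$ of measure at least $1/16$. Choose from it, greedily, points $q_1,\dots,q_M$ at mutual distance at least $1/(32M)$.

The model has two kinds of input, with independent parameters.

- There are $M$ *signal* inputs of mass $1/(2M)$. The $i$th has class 1 with probability $q_i+s_i\delta$ and class 2 otherwise, where $s_i$ is a fair sign.
- There are $2n$ *decoys* of mass $1/(4n)$. Each has a fixed label, drawn uniformly from $\{1,2\}$.

An unlabelled decoy has $\Delta Q=1/(4n)$. A first query to signal $i$ changes only its own prediction, by a centred amount of size at most $h$. By convexity its value is at most
$$\frac1{2M}\cdot\frac{D(q_i)}2\le\frac{2048\,\delta^4}{M}<\frac1{4n}.$$
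So BEMPS queries only decoys, and the signs remain fair and independent.

If a bin contains mass $m$ of some signal input, symmetry of that input's sign shows that the bin contributes at least $\delta m$ in expectation. A bin of either kind meets at most 32 signal inputs, and their total mass is $1/2$. Hence $\mathbb E\,\mathrm{ECE}_t\ge\delta/64$ for all $t<n$.

For CoreLog, draw the decoy labels uniformly from all $C$ classes. In our normalisation a decoy is then worth $\log_2C/(4n)$. The same proof works with $\delta=\frac1{10}\min\{1,(M\log_2C/n)^{1/4}\}$. ∎

The two theorems give a worst-case justification for preferring CoreMSE when there are many classes. In this example the decoys always make up at least half of the unlabelled inputs. The lower bound therefore also applies to the diverse batch algorithm of [1] when its top fraction is at most $1/2$.

## IV. Calibration with Random Exploration

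An *exploring rule* tosses a fresh fair coin $\xi_t\in\{0,1\}$ in each round. If $\xi_t=1$, it draws $x_t$ from $\mu$. Otherwise it follows an arbitrary base rule. Write
$$\varphi(M,n)=\min\{(M^2/n)^{1/3},(M/n)^{1/4}\}.$$

### A. An Upper Bound

**Lemma IV.1 (Old tests are passed).** *For an exploring rule, let $h$ be $\mathcal F_s$-measurable and let $u\ge s+w$, with $w\ge1$. Then $\mathbb E[\langle f-p_u,h\rangle^2\mid\mathcal F_s]\le2\|h\|^2/w$.*

*Proof.* Given $\theta$ and $\mathcal F_s$, the variables $2\xi_ih(x_i,y_i)-\langle f,h\rangle$ for $i>s$ are martingale differences with second moment at most $2\|h\|^2$. Averaging $2\xi_ih(x_i,y_i)$ over $w$ rounds thus estimates $\langle f,h\rangle$ with the stated error. The posterior mean $\langle p_u,h\rangle$ does at least as well. ∎

The current bins are not old tests, since they move with the predictor. We charge their movement to the growth of bounded convex functions of $p_t$.

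**Theorem IV.2 (Calibration with exploration).** *In every model, every exploring rule has $\mathcal E_n\le21\,\varphi(M,n)$.*

*Proof.* By Lemma III.2, the expected Brier gain in round $t+1$ is at least $2V_t$. The proof of Theorem III.3 then gives $\mathcal E_n\le(M/(2n))^{1/4}$.

For the other bound, put $H_{t,j}=\sum_{i>j}h_{t,i}$ for $0\le j<M$. Let $H$ range over nonnegative functions with $\sum_yH(x,y)\le1$ for all $x$. For equal-width and equal-mass bins respectively, define
$$
\Psi_j(p)=\max_H\Big(\langle p,H\rangle-\tfrac jM\langle1,H\rangle\Big),
\qquad
\Psi_j(p)=\max_{H:\,\langle1,H\rangle=1-j/M}\langle p,H\rangle .
$$
In both cases $H_{t,j}$ attains the maximum at $p_t$, and $0\le\Psi_j(p_t)\le1$. For $s\le t$ it follows that
$$
B_j(s,t):=\Psi_j(p_t)-\Psi_j(p_s)-\langle p_t-p_s,H_{s,j}\rangle\ge0 .
$$
Put $\psi_j(t)=\mathbb E\Psi_j(p_t)$. Since $p_t$ is a martingale, $\mathbb EB_j(s,t)=\psi_j(t)-\psi_j(s)$. In particular, $\psi_j$ is nondecreasing.

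Fix an integer $w\ge1$ and a time $t\ge w$. Put $s=t-w$ and $u=t+w$, continuing to explore after round $n$ if necessary. The identity
$$
\langle p_u-p_t,H_{t,j}-H_{s,j}\rangle=B_j(s,u)-B_j(s,t)-B_j(t,u)
$$
shows that its left side has expected absolute value at most $2(\psi_j(u)-\psi_j(s))$.

Now decompose
$$
\langle f-p_t,h_{t,j}\rangle=\langle f-p_u,h_{t,j}\rangle+\langle p_u-p_t,h_{s,j}\rangle+\langle p_u-p_t,h_{t,j}-h_{s,j}\rangle .
$$
The second term equals $\mathbb E[\langle f-p_t,h_{s,j}\rangle\mid\mathcal F_u]$. At every time the squared norms $\|h_{\cdot,j}\|^2$ sum to at most 1. By Lemma IV.1, each of the first two terms therefore contributes at most $\sqrt{2M/w}$ after summing over bins. For the third term, use $h_{t,j}=H_{t,j-1}-H_{t,j}$ with $H_{t,M}=0$. We obtain
$$
\mathbb E\,\mathrm{ECE}_t\le2\sqrt{2M/w}+4\sum_{j=0}^{M-1}\big(\psi_j(t+w)-\psi_j(t-w)\big).
$$
For each $j$, the differences sum over $t$ to at most $2w$. Using $\mathrm{ECE}_t\le1$ for $t<w$ gives $\mathcal E_n\le2\sqrt{2M/w}+9Mw/n$. Take $w=\lceil(n^2/M)^{1/3}\rceil$. ∎

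### B. A Matching Example

**Theorem IV.3 (Sharpness with exploration).** *There is an absolute constant $c>0$ with the following property. For $n\ge16$ and $8\le M\le n$ equal-width bins, there is a model in which exploring CoreMSE and exploring CoreLog both have $\mathcal E_n\ge c\,\varphi(M,n)$, however ties are broken. The number of classes depends on $M$ and $n$.*

The example repeatedly returns the confidences to the bin boundaries and then introduces fresh uncertainty there. Old labels would resolve that uncertainty at once. We arrange that the greedy rule itself chooses to exclude them.

*Proof.* Let $\kappa=10^{-6}$ and let $\varepsilon>0$ be a sufficiently small absolute constant. Put
$$
\delta=\varepsilon\varphi(M,n),\quad r=\lceil M\delta\rceil,\quad \eta=r/M,\quad \rho=\delta/\eta,\quad
w=\lceil\kappa M/\delta^2\rceil,\quad K=\lceil n/w\rceil .
$$
Then $\rho\le1$, with $\rho\ge1/2$ if $r\ge2$. Also $8\le w\le2\kappa M/\delta^2$, and
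$$
K\delta\eta\le\Big(\frac{n\delta^2}{\kappa M}+1\Big)\delta\Big(\delta+\frac1M\Big)\le\frac{\varepsilon^4+\varepsilon^3}{\kappa}+2\varepsilon\le\frac1{3200}.\tag{1}
$$

**Step 1: A walk on bin boundaries.** A *level* is a multiple of $1/M$ in $[1/2,7/8]$. A level $a$ is *open* if $a\pm\eta$ are both levels. The number $\ell$ of open levels satisfies $\ell\ge\lfloor3M/8\rfloor-2r\ge M/10$.

Let $q_0$ be uniform on the open levels. For $1\le k\le K$, let
$$q_k=q_{k-1}+\eta\,c_ku_k\mathbf 1\{q_{k-1}\text{ is open}\},$$
where the $u_k$ are fair signs and the $c_k$ are Bernoulli$(\rho)$, all independent. This walk is a martingale. By induction, each open level has probability at most $1/\ell$ at every step.

At least half of the open levels are at distance at least $\ell/(4M)\ge1/40$ from all levels that are not open. By (1) and Kolmogorov's inequality, the walk moves that far with probability at most $1/2$. Thus every $q_k$ is open with probability at least $1/4$.

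**Step 2: The model.** Let $N$ be large in terms of $M$ and $n$. All variables below form part of $\theta$, and labels are deterministic given $\theta$.

There are $N$ *ordinary* inputs, each of mass $1/(2N)$. Each has an independent walk and a fair variable $\beta(x)\in\{2,3\}$. Its label is drawn to be 1 with probability $q_K(x)$, and is $\beta(x)$ otherwise. For each $k$, let $\beta_k(x)$ be a copy of $\beta(x)$, flipped independently with probability $1/3$.

For each $k$ and each level $a$, independently draw $d_{k,a}$ uniformly from $\{1,\dots,r\}$. Then draw a sign $s_{k,a}$ with log-odds $1+d_{k,a}/r$. Put $v_k(x)=s_{k,q_{k-1}(x)}u_k(x)$.

There are $n$ blocks of $N$ *filler* inputs. Each filler has mass $1/(2nN)$ and an independent fair label in $\{1,2\}$.

The *helper* inputs have mass zero. They are the non-root vertices of a tree of depth $n$. Write depth $i$ as $(k-1)w+j$ with $1\le j\le w$, and call $k$ its *stage* and $j$ its *position*. The tree branches only into position 1, where there is one child for each set $S$ of $n$ ordinary inputs. The message of a vertex at depth $i$ contains the labels of filler block $i$. It also contains:

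- at position 1, the values $\beta_k(x)$ for $x\notin S$;
- at position 2, all $q_{k-1}(x)$, all earlier variables $q,c,u,s,d$, all $d_{k,a}$, and $v_k(x)$ for every $x$ outside the parent's set $S$.

The label of a vertex encodes its message and the keys of its children as a bit string. At depths greater than 1, this string is XORed with the vertex's own independent uniform key. String lengths are fixed from the leaves upwards, so the model is finite.

**Step 3: The posterior.** Suppose that the helpers queried so far form a path from the root. Let $k$ be the last stage whose position-2 message has been read, and let $S$ be its set. Drop $k$ from the notation.

Given the history and the signs, the labels of the unlabelled ordinary inputs are independent. An input $x\notin S$ at an open level $a$ has class 1 with probability $a+\delta s_av(x)$. No other ordinary or filler label depends on the signs. In particular, labels inside $S$ carry no information about them.

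The signs are therefore independent under the posterior, with means
$$
m_a=\tanh\big((1+d_a/r+\Lambda_a)/2\big).\tag{2}
$$
Here $\Lambda_a$ is the log-likelihood ratio from the distinct labelled inputs at level $a$ outside $S$. All relevant probabilities lie in $[1/2,7/8]$. So each term of $\Lambda_a$ has size at most $16\delta$, and its mean given $s_a$ has size at most $40\delta^2$. Before the first position-2 message, the ordinary labels are simply independent.

**Step 4: The base rule follows the tree.** With probability tending to 1 as $N\to\infty$, all empirical frequencies of the pairs $(q_{k-1}(x),u_k(x))$ are within $o(1)$ of their expectations. Each open level then has mass at most $10/M$. On this event we compare the available queries, for either score.

A child of the path's last vertex reveals at least $N-n$ new filler labels. Its value is at least $1/(5n)$.

An ordinary query changes one $m_a$ by at most $8\delta$. It changes the class-1 probability of other inputs at that level by at most $8\delta^2$, and preserves the ratio between classes 2 and 3. The gain at each of these inputs is at most $10(8\delta^2)^2$. Including the queried input, the value is at most $6400\delta^4/M+1/N\le6400\varepsilon^4/n+1/N$.

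A filler is worth at most $1/N$. A sibling of a path vertex reveals at most $n$ new values $\beta_k(x)$, so it is worth at most $n/N$. Every other unqueried helper has an unknown uniform key and is worth zero. Repeated queries are also worth zero.

The base rule therefore extends the path. At position 1, the value of the child $S$ is a constant plus $\sum_{x\notin S}\gamma(x)$, where $\gamma(x)$ is the value of learning $\beta_k(x)$. This is zero for labelled $x$ and positive for unlabelled $x$. Hence **the chosen set $S$ contains every ordinary input labelled so far**.

From now on we analyse the base rule that always takes a best child. This changes $\mathcal E_n$ by $o(1)$ as $N\to\infty$.

**Step 5: The error.** Call a time $t<n$ *good* if the last helper has position at least 2, and at most $4w$ exploration rounds have occurred since its stage began. This depends only on the coins. The first condition fails at an expected number of times at most $2(K+1)\le n/2$. The number of exploration rounds since the stage began has mean at most $w$, so the second fails with probability at most $1/4$. The expected number of good times is thus at least $n/4$.

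Fix the coins and a good time in stage $k$. By Step 4, $\Lambda_a$ involves only labels from this stage. Its expected number of terms is at most $4w\cdot5/M\le40\kappa/\delta^2$. The terms are independent given the sampled inputs, $v$ and $s_a$. Hence $\mathbb E|\Lambda_a|\le16\sqrt{40\kappa}+1600\kappa<1/4$. The event $A_a=\{|\Lambda_a|\le1/2\}$ has probability at least $1/2$. On it, (2) gives $m_a>0$ and $1-m_a^2\ge1/4$.

For an open level $a$, let $U_a$ be the set of unlabelled inputs outside $S$ at that level with $v=1$. Then $\mu(U_a)\to\frac14\Pr(q_{k-1}=a)$ in probability as $N\to\infty$. These inputs have top class 1 and confidence $a+\delta m_a$. Their counterparts with $v=-1$ have confidence $a-\delta m_a$. On $A_a$, the boundary $a$ separates the two groups.

Given $\mathcal F_t$ and $s_a$, the signed error of the bin containing $U_a$ then has mean $\delta(s_a-m_a)\mu(U_a)$. Given $\mathcal F_t$, its expected absolute value is at least $\delta(1-m_a^2)\mu(U_a)$. Let $\nu_a$ count the open levels $a'$ for which $a'+\delta m_{a'}$ lies in this bin. Then
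$$
\mathbb E[\mathrm{ECE}_t\mid\mathcal F_t]\ge\frac\delta4\sum_{a\text{ open}}\mathbf 1_{A_a}\frac{\mu(U_a)}{\nu_a}.\tag{3}
$$

Only levels within $(2r+1)/M$ of $a$ can be counted, and there are at most $6r$ of these besides $a$. If $r=1$, then $\nu_a\le7$.

If $r\ge2$, condition on all the underlying randomness except $d_a$. The queries so far and the values $\Lambda_{a'}$ are then fixed. Each value of $d_a$ has conditional probability at most $3/r$. On $A_a$, raising $d_a$ by one raises $\delta m_a$ by at least $\delta/(8r)\ge1/(16M)$. So any given bin is hit with probability at most $48/r$, and the conditional mean of $\nu_a$ is at most $1+6r\cdot48/r=289$.

In both cases, Jensen's inequality, Step 1 and (3) bound the expected error at a good time from below by $\frac\delta4\cdot\frac12\cdot\frac1{16}\cdot\frac1{289}-o(1)$. Take $N$ large and sum over the good times. ∎

### C. Smooth Calibration Tests

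The cube root comes from the discontinuities of the bins and of the top label. To see this, fix a map $\tau$ from the simplex to $[-1,1]^C$ with $\|\tau(p)-\tau(q)\|_\infty\le\|p-q\|_2$. Put $g_t(x,\cdot)=\tau(p_t(x,\cdot))$ and
$$\mathcal S_n(\tau)=\frac1n\sum_{t<n}\mathbb E|\langle f-p_t,g_t\rangle|.$$

**Theorem IV.4 (A fixed smooth test).** *For $n\ge2$, every exploring rule has $\mathcal S_n(\tau)=O(\sqrt{\log n/n})$ in every model, with an absolute constant. For the constant test $\tau=(1,0,\dots,0)$, the worst-case value is at least $n^{-1/2}/16$ for every rule, and at least $n^{-1/4}/20$ for BEMPS with any finite strictly convex $G$.*

*Proof.* The numbers $b_t=\mathbb E\langle p_t,p_t\rangle$ are nondecreasing in $[0,1]$, and $\mathbb E\|g_t-g_s\|^2\le b_t-b_s$ for $s\le t$. For $t\ge1$, put $t_{-1}=t$ and $t_k=\max(t-2^k,0)$ for $k\ge0$. Then
$$
g_t=(g_t-g_{t-1})+g_0+\sum_{k\ge0:\,2^k<t}(g_{t_k}-g_{t_{k+1}}).
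$$
Pair each of the three parts with $f-p_t$. The first has mean square at most $4(b_t-b_{t-1})$. The second has mean square at most $2/t$, by Lemma IV.1.

For the third, apply the estimator of that lemma to the $k$th summand, using the rounds in $(t_k,t_{k-1}]$. These blocks are disjoint, so the errors are orthogonal. Block $k$ has length at least $2^{k-1}$. The posterior mean therefore has mean square error at most $\sum_k2^{2-k}(b_{t_k}-b_{t_{k+1}})$. Each $k$ contributes at most 4 after summing over $t$. The total over all three parts and all $t<n$ is $O(\log n)$, and Cauchy–Schwarz gives the upper bound.

For the first lower bound, let all inputs share the class-1 probability $1/2\pm\delta$, with a fair sign and $\delta=1/(8\sqrt n)$. By Pinsker's inequality, the two laws of the history are within total variation $1/2$. Every estimate thus has expected absolute error at least $\delta/2$. The last claim follows from the model of Theorem III.4 with $M=1$. ∎

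## V. A Lower Bound for All Acquisition Functions

Theorem IV.3 exploits the choices of a greedy rule. We now show that the parametric rate is impossible for ECE whatever choices are made. We require only that a labelled input leave the pool, as it does in the algorithm of [1].

**Theorem V.1 (No parametric rate).** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, there is a model in which every rule that never repeats a query has*
$$\mathcal E_n\ge c\,n^{-7/16}$$
*for every $M\ge1$. The distribution $\mu$ is uniform on a pool that can be taken arbitrarily large. The number of classes depends on $n$ and on the pool size.*

At regular intervals the model announces new lists of candidate predictors, with one true candidate in each list. The earlier queries were chosen without knowing these lists. We set their length so that the earlier labels are likely to leave some candidate plausible but unconfirmed. That candidate influences the classifier, and its status leaves the accuracy uncertain.

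*Proof.* Fix a small absolute constant $\varepsilon>0$. Put
$$
\delta=\varepsilon n^{-3/8},\qquad K=\lceil n^{1/8}\rceil,\qquad w=\lceil\varepsilon/\delta^2\rceil,\qquad L=\lfloor n/(4w)\rfloor .
$$
Then $2LK\delta\le\varepsilon^2\le1/2$. For each stage $e=1,\dots,L$, define
$$
\delta_e=\frac{\delta}{1-2(e-1)K\delta}\in[\delta,2\delta],\qquad
D_e=\sum_{\pm}\frac{1\pm\delta_e}2\ln(1\pm\delta_e),\qquad J_e=\lceil\exp(ewD_e)\rceil .
$$
There are $N$ inputs. We write $o_N(1)$ for terms that vanish as $N\to\infty$ with $n$ fixed.

**Step 1: The model.** For each $e$ and each $k\le K$, draw a list of $J_e$ independent uniform vectors $v_{ekj}\in\{\pm1\}^N$, and a uniform index $\theta_{ek}\le J_e$. Draw independent offsets $\zeta_e(x)$, uniform on the multiples of $1/2$ in $[-3\sqrt K,3\sqrt K]$. Put
$$S_e(x)=\zeta_e(x)+\sum_{k=1}^Kv_{ek\theta_{ek}}(x).$$

Each input independently receives a hidden type, which determines a sign $b(x)$.

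- Type $(e,k)$, for $1\le k\le K$, has probability $\delta$ and gives $b(x)=v_{ek\theta_{ek}}(x)$.
- Type $(e,0)$ has probability $K\delta$ and gives a random sign with mean $\zeta_e(x)/K$.
- The remaining type gives a fair sign.

An input is *live at stage $e$* unless its type belongs to an earlier stage. Given the lists, indices and offsets of stage $e$, a live input has $\mathbb E\,b(x)=\delta_eS_e(x)$. Also draw conditionally independent substitute signs $b_e(x)$. These have mean $\delta_eS_e(x)$ if $x$ is not live at stage $e$, and mean zero otherwise.

Message $e$ contains the lists and offsets of stage $e$, the indices of all earlier stages, and the inputs not live at stage $e$ together with their signs $b(x)$. Encode it as the constant term of an otherwise uniform polynomial of degree less than $ew$ over a large finite field. Give each input a *share*, namely the polynomial's value at its own nonzero point. This is Shamir's scheme [21]. Any $ew-1$ shares are uniform and independent of the message, and any $ew$ determine the polynomial.

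All these variables form the parameter. A query to $x$ tosses a fresh fair coin. On heads it returns $b(x)$. On tails it returns all the shares of $x$, all its substitute signs, and a fresh uniform symbol from $\{1,2,3,4\}$. Each label of the second kind has probability at most $1/8$, so the top label is always a sign.

Let $T_e$ be the time of the $(ew)$th tail. The shares are equivalent to irrelevant randomness together with an announcement of message $e$ at time $T_e$. Since $Lw\le n/4$, we have $T_L\le n$ except with exponentially small probability. This exceptional event affects none of the estimates below.

**Step 2: The posterior at an announcement.** Fix $e$ with $L/2\le e<L$, and drop it from the lists, indices and offsets. Call a query *informative* if it gives heads at an input live at stage $e$, or tails at one that is not. An informative query supplies one sign $z_i$ with mean $\delta_eS_e(x_i)$. Apart from their shares, the other queries carry no information about the stage-$e$ lists, indices or offsets.

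Let $m$ be the number of informative queries up to $T_e$. Then $m-ew$ is the number of heads minus the number of tails among the queried live inputs. Given the parameter, this is a stopped martingale with second moment at most $2ew\le n$. Thus $|m-ew|\le n^{3/4}$ with probability $1-o(1)$, whatever the rule does. Assume that this holds.

Condition on the history just before the announcement, on the set of live inputs, and on the variables of earlier stages. The resulting law $P$ of the stage-$e$ lists, indices and offsets has density
$$\prod_{i=1}^m\big(1+\delta_ez_iS_e(x_i)\big)$$
with respect to their prior. The normalising constant is 1 because the $x_i$ are distinct. Let $Q$ have density
$$\prod_{i=1}^m\Big[\big(1+\delta_ez_i\zeta(x_i)\big)\prod_{k=1}^K\big(1+\delta_ez_iv_{k\theta_k}(x_i)\big)\Big].$$

Given the indices, both laws are products over $i$. Their $i$th factors differ by orthogonal terms of degree at least two, with total mean square $O(K^2\delta^4)$. Each factor of $P$ is at least $1/2$. Bounding the KL divergence of each factor by its $\chi^2$ divergence gives
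$$\mathrm{KL}(Q\|P)=O(nK^2\delta^4)=o(1).\tag{4}$$

**Step 3: Some candidate is plausible but unconfirmed.** Under $Q$, the $K$ lists, each with its index, are independent. Within one list, the posterior probability of index $j$ is proportional to
$$W_j=\prod_{i=1}^m\big(1+\delta_ez_iv_{kj}(x_i)\big).$$
Let $W_*$ be this weight for the true index. Then $\ln W_*$ is a sum of $m=\Theta(n)$ independent, identically distributed terms. Its mean is $mD_e=\ln J_e+O(1)$, and its standard deviation is $\Theta(\sqrt n\,\delta)=\Theta(K)$. The Berry–Esseen error is $O(n^{-1/2})=o(1/K)$. Consequently,
$$
Q(W_*\le J_e/1000)=\tfrac12+o(1),\qquad Q(9z\le W_*/J_e\le18z)=\Omega(1/K),\tag{5}
$$
uniformly for $z\in[1/4,4]$.

Put $Z=J_e^{-1}\sum_{j\ne\theta_k}W_j$. It is independent of $W_*$ and has mean at most 1, so $Q(Z>4)\le1/4$. Now delete from $Z$ the terms with $W_j>J_e/1000$. By a change of measure and (5), the remainder has mean $1/2+o(1)$. Its variance is at most $1/1000$. Chebyshev's inequality then gives $Q(1/4\le Z\le4)\ge1/2$.

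The posterior odds of the true index are $W_*/(J_eZ)$. By (5), they lie in $[9,18]$ with probability $\Omega(1/K)$. There are $K$ independent lists. So with probability at least some constant $c_1>0$, some pair $(k,j)$ has $Q$-posterior probability in $[0.9,0.95]$. Choose such a pair as a function of the data at time $T_e$.

Return to the true law, and let $\theta_{-k}$ denote the other indices of this stage. Put
$$
\pi_t=\Pr(\theta_k=j\mid\mathcal F_t),\qquad \alpha_t=\Pr(\theta_k=j\mid\mathcal F_t,\theta_{-k}).
$$
If two joint laws are at total variation distance $d$, their conditional laws are at expected distance at most $2d$. Apply this to (4), conditioning first on the data and then on $\theta_{-k}$. Under $Q$ the indices are independent given the data. Hence the pair exists with probability at least $c_1-o(1)$, and, outside an event of probability $o(1)$, both $\pi_{T_e}$ and $\alpha_{T_e}$ then lie in $[0.89,0.96]$.

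**Step 4: The uncertainty survives the stage.** Let $t=T_e+i$ with $0\le i<w$, so that $t<T_{e+1}$. The process $1-\pi_t$ is a nonnegative martingale. If it starts at most at $0.11$, it exceeds $1/4$ at time $t$ with probability at most $0.44$.

Given $\theta_{-k}$, changing $\theta_k$ alters the likelihood of any new label by a factor $1+O(\delta)$. So $\alpha_t$ is a martingale with increments $O(\delta)$ for every choice of queries. Its conditional mean square change is $O(w\delta^2)=O(\varepsilon)$, with an absolute implied constant. For small $\varepsilon$, it changes by more than $0.01$ with conditional probability at most $0.1$. For large $n$, we conclude that with probability at least $c_1/3$,
$$\pi_t\ge3/4\qquad\text{and}\qquad0.88\le\alpha_t\le0.97.\tag{6}$$

**Step 5: The uncertainty affects accuracy.** Write $\pi_{k'j'}$ for the posterior probabilities of all stage-$e$ candidates at time $t$. On a live, unlabelled input, the top label is the sign of
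$$\zeta(x)+\sum_{k',j'}\pi_{k'j'}v_{k'j'}(x),$$
with ties broken arbitrarily. Put $\chi_{k'j'}=\sum_x\mu(x)\hat y_t(x)v_{k'j'}(x)$, summing over these inputs.

Assume (6) and take $j'\ne j$, so that $d=\pi_{kj}-\pi_{kj'}\ge1/2$. Let $R$ be the displayed sum without the terms $(k,j)$ and $(k,j')$. The offset and the candidate signs at an input have finitely many patterns. As $N\to\infty$, their frequencies on live inputs approach the uniform law, and this controls all posteriors at once.

Under that law, the average of $\hat y_t(v_{kj}-v_{kj'})$ given $R$ is 1 when $|R|<d$. It is nonnegative otherwise, including at ties. The variable $R-\zeta$ has variance at most $\sum\pi_{k'j'}^2\le K$, so it lies in $[-2\sqrt K,2\sqrt K]$ with probability at least $3/4$. In that case, one of the at most $13\sqrt K$ values of $\zeta$ makes $|R|<1/2$. Live inputs have mass at least $1/2-o_N(1)$. Outside an event of probability $o_N(1)$, it follows that
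$$
\chi_{kj}-\chi_{kj'}\ge\frac1{40\sqrt K}\quad\text{for all }j'\ne j.\tag{7}
$$

Given $\mathcal F_t$ and all the stage-$e$ indices, accuracy minus mean confidence has expectation
$$
\frac{\delta_e}4\sum_{k'}\big(\chi_{k'\theta_{k'}}-\mathbb E[\chi_{k'\theta_{k'}}\mid\mathcal F_t]\big)+o_N(1).
$$
Now condition only on $\mathcal F_t$ and $\theta_{-k}$. The sole random term in the sum is $\chi_{k\theta_k}$. By (6) and (7), its expected distance from any constant is at least $0.03/(40\sqrt K)$. For $N$ large, Jensen's inequality therefore gives
$$\mathbb E\,\mathrm{ECE}_{T_e+i}=\Omega(\delta/\sqrt K)=\Omega(n^{-7/16}).$$
The pairs $(e,i)$ give $\Omega(n)$ distinct times, all earlier than $T_L$. Summing over them proves the theorem. ∎

Independent sampling from $\mu$ is an exploring rule. On a uniform pool of size at least $n^3$, it repeats a query with probability at most $1/n$. Theorem IV.2 thus also covers sampling without replacement on such pools, up to an additive $1/n$. For fixed $M$, the best worst-case error among non-repeating rules on these pools lies between $\Omega(n^{-7/16})$ and $O(n^{-1/3})$.

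## VI. Conclusion

Under exact inference in a finite, well-specified model, CoreMSE and CoreLog become calibrated on average over rounds, at rates that do not depend on the prior. The rate $(M/n)^{1/4}$ of CoreMSE is the best that a choice of score within BEMPS can give. Random exploration improves the exponent to $1/3$ for a fixed number of bins, and to $1/2$, up to a logarithm, for a fixed smooth test. For ECE itself, no non-repeating rule can guarantee an exponent above $7/16$ when the number of classes is unrestricted.

The optimal exponent over all such rules remains open. The examples depend on the budget $n$, so they limit uniform guarantees and do not describe the asymptotics of a fixed model. Those of Theorems IV.3 and V.1 use very many classes, and we do not know whether two would suffice. We have also not treated the ensemble approximations used in the experiments of [1].
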